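# An Optimal Absolute-Error Proximal Bundle Method via Warm-Started Frank–Wolfe Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the sum of an $L$-smooth convex function and a convex piecewise linear function given by a cut oracle. For the Modified Proximal Bundle method with Fixed Absolute Accuracy (MPB-FA), Fersztand and Sun state an $\mathcal O(\epsilon^{-8/9}(\log\epsilon^{-1})^{2/9})$ iteration bound. Accelerated variants reach $\mathcal O(\epsilon^{-1/2}\log\epsilon^{-1})$. We add momentum to MPB-FA, linearize the smooth term, and loosen the serious-step tolerance to order $\epsilon^{3/4}$. Up to an additive term independent of $\epsilon$, the resulting method needs $\mathcal O(\chi^2\sqrt{LR^2/\epsilon})$ iterations. Here $R$ bounds the initial distance to a solution, and the condition number $\chi$ uses a local width that is never smaller than the pyramidal width. We prove that this bound is optimal in both $\chi$ and $\epsilon$ among all deterministic methods. We also prove that a change of algorithm is necessary: for every proximal parameter, MPB-FA itself can need $\Omega(\epsilon^{-1}(\log\epsilon^{-1})^{-7})$ iterations on problems with polylogarithmic condition number. This contradicts the explicit estimate behind the $8/9$ rate.

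**Key words.** proximal bundle method, acceleration, pyramidal width, oracle complexity

**MSC codes.** 90C25, 90C30, 90C60

## 1. Introduction

### 1.1. Problem statement

We consider
$$\min_{x\in\mathbb R^n}\ h(x):=g(x)+f(x),\qquad f(x)=\max_{u\in\mathcal V}\ell_u(x).\tag{1.1}$$
Here $g$ is convex and $L$-smooth, $\mathcal V\subset\mathbb R^{n+1}$ is a finite set of at least two *cuts*, and $\ell_u(x)=\langle w,x\rangle+\beta$ for $u=(w,\beta)$. Given $y$, an oracle returns a cut attaining $f(y)$. We assume a minimizer $x^*$ exists, write $h^*=h(x^*)$, and call $x$ $\epsilon$-optimal if $h(x)\le h^*+\epsilon$.

MPB-FA [1] keeps a bundle $\mathcal B\subseteq\mathcal V$, the model $f_{\mathcal B}=\max_{u\in\mathcal B}\ell_u$, and a center $z$. An iteration computes the trial point
$$y=\arg\min_x\ g(x)+f_{\mathcal B}(x)+\tfrac\rho2\|x-z\|^2,\tag{1.2}$$
evaluates the *model gap* $\delta=f(y)-f_{\mathcal B}(y)$, and adds the oracle's cut to $\mathcal B$. If $\delta\le\tau$, the center moves to $y$ (a *serious step*). Otherwise it stays (a *null step*). The iterations that share a center form a *cycle*. With $\tau=\epsilon/2$ and a tuned $\rho$, the main theorem of [1] gives $\mathcal O(\epsilon^{-8/9}(\log\epsilon^{-1})^{2/9})$ iterations.

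The constants in such a bound matter. A method that keeps every cut makes at most $|\mathcal V|$ null steps, but $|\mathcal V|$ is often exponential in the dimension. As in [1], we seek constants that are polynomial in the problem data and in the inverse width of $\mathcal V$.

### 1.2. Related work

**The proximal bundle method.** Complexity bounds for general convex objectives appear in [3, 4, 5, 6]. For nonsmooth Lipschitz objectives, the best of them are of order $\epsilon^{-2}$. Fersztand and Sun [1] exploit the structure of (1.1) by identifying null steps with fully corrective Frank–Wolfe steps on a dual problem, extending a correspondence of Bach [7]. Section 2 uses their idea.

**Acceleration.** The closest work is the sequel [2], which applies Nesterov acceleration to bundle methods, including for problem (1.1). To our knowledge, the best rate for a bundle method on (1.1) with constants of the above kind is $\mathcal O(\epsilon^{-1/2}\log\epsilon^{-1})$. This order also follows by inserting the null-step bound of [1] into an inexact accelerated scheme [8, 9]. Our outer iteration is a damped version of the usual accelerated composite method [10]. Gradient sliding [11] uses $\mathcal O(\epsilon^{-1/2})$ gradients but $\mathcal O(\epsilon^{-2})$ cuts. The accelerated bundle method of [12] treats smooth objectives. The piecewise smooth bounds of [13] assume quadratic growth and are proportional to the number of pieces.

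**Frank–Wolfe.** The pyramidal width is due to Lacoste-Julien and Jaggi [14]. Peña and Rodríguez [15] showed that it equals the facial distance.

**Lower bounds.** We use chain functions and resisting oracles in the manner of [16, 17], smooth convex interpolation [18], and the binary prefix sets of [19].

### 1.3. Contributions

1. We prove an $\mathcal O(\epsilon^{-1/2})$ bound, with no logarithmic factor, for an accelerated form of MPB-FA (Theorem 3.1). The method uses only gradients of $g$, so its subproblems are quadratic programs. The bound depends on a local width in place of the pyramidal width.
2. We prove a matching lower bound for all deterministic methods, even those that know $g$ completely (Theorem 4.1).
3. We show that no exponent below $1$ holds for MPB-FA itself with polynomial constants (Theorem 4.2).

### 1.4. Notation and background

Norms are Euclidean, $\log_+=\max\{0,\log\}$, $P=\operatorname{conv}\mathcal V$, and $D$ is the diameter of $P$. We fix a starting point $x_0$ and a positive $R\ge\|x_0-x^*\|$. In Sections 2–4 and the appendix, $\mathcal O$ and $\Omega$ hide only absolute constants.

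**1.4.1. Pyramidal width and local width.** The pyramidal width $\gamma$ equals the minimum of $\operatorname{dist}(F,\operatorname{conv}(\mathcal V\setminus F))$ over the nonempty proper faces $F$ of $P$ [15]. It satisfies the following scaling inequality [14, 15]. For $S\subseteq\mathcal V$, $u\in\operatorname{conv}S$, $u'\in P$ and any vector $c$,
$$\gamma\langle c,u'-u\rangle\le\|u'-u\|\Big(\max_{v\in\mathcal V}\langle c,v\rangle-\min_{v\in S}\langle c,v\rangle\Big).$$
Call $u$ *balanced at $y$* if it is a convex combination of cuts in $\mathcal V$ that have a common value at $y$. Taking $c=(y,1)$ gives
$$\gamma\,\big(\ell_{u'}(y)-\ell_u(y)\big)\le\|u'-u\|\,\big(f(y)-\ell_u(y)\big)\quad\text{whenever $u$ is balanced at $y$.}\tag{1.3}$$

We need (1.3) only for special $u'$. Define the proximal gradient map
$$\hat x(z)=\arg\min_x\ \langle\nabla g(z),x\rangle+f(x)+L\|x-z\|^2.$$
It is nonexpansive and fixes $x^*$. Let $\hat u(z)\in P$ have slope $2L(z-\hat x(z))-\nabla g(z)$ and satisfy $\ell_{\hat u(z)}(\hat x(z))=f(\hat x(z))$.

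The *local width* $\bar\gamma$ is the largest number in $(0,D]$ that can replace $\gamma$ in (1.3) when $u'$ ranges over $\{\hat u(z):\|z-x_0\|\le4R\}$. Thus $\bar\gamma\ge\gamma$.

Moreover, $\bar\gamma\ge r$ if all these $u'$ are at distance at least $r$ from the relative boundary of $P$. To see this when $\ell_{u'}(y)>\ell_u(y)$, bound $f(y)$ from below using the point $u'+r(u'-u)/\|u'-u\|\in P$.

We set
$$\omega=1+\|x_0\|+4R,\qquad \chi=\omega D/\bar\gamma\ \ge 1.$$
Sections 2 and 3 remain valid with $\gamma$ in place of $\bar\gamma$.

**1.4.2. Smooth convex interpolation.** Let $(Y_k,G_k,g_k)$ be finitely many triples. By [18], a convex $1$-smooth function with $g(Y_k)=g_k$ and $\nabla g(Y_k)=G_k$ exists if and only if
$$Q(k,l):=g_l-g_k-\langle G_k,Y_l-Y_k\rangle\ \ge\ \tfrac12\|G_l-G_k\|^2\quad\text{for all }k,l.\tag{1.4}$$

## 2. Linear convergence of the null steps

In Sections 2 and 3, $\rho=2L$. This section studies one cycle with $g$ linearized at the center.

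> **Algorithm 1.** $\mathrm{Cycle}(z,t)$, acting on a nonempty bundle $\mathcal B$.
>
> 1. Compute $y=\arg\min_x\ \langle\nabla g(z),x\rangle+f_{\mathcal B}(x)+\frac\rho2\|x-z\|^2$.
> 2. Obtain a cut $v$ with $\ell_v(y)=f(y)$, and set $\delta=f(y)-f_{\mathcal B}(y)$.
> 3. Replace $\mathcal B$ by any subset of $\mathcal V$ that contains $v$ and the cuts of $\mathcal B$ attaining $f_{\mathcal B}(y)$.
> 4. If $\delta\le t$, return $y$ (serious step). Otherwise go to 1 (null step).

### 2.1. The dual problem

Put $p=z-\nabla g(z)/\rho$. Step 1 minimizes $f_{\mathcal B}+\frac\rho2\|\cdot-p\|^2$. For $u=(w,\beta)$, define
$$\Psi(u)=\min_x\Big\{\ell_u(x)+\tfrac\rho2\|x-p\|^2\Big\}=\ell_u(p)-\frac{\|w\|^2}{2\rho}.$$
Expanding the square shows that, with $y=p-w/\rho$,
$$\Psi(u')-\Psi(u)=\ell_{u'}(y)-\ell_u(y)-\frac{\|w'-w\|^2}{2\rho}.\tag{2.1}$$

By optimality, the trial point has the form $y=p-w/\rho$, where the *aggregate cut* $u=(w,\beta)$ is a convex combination of cuts attaining $f_{\mathcal B}(y)$. So $u$ is balanced at $y$ and $\delta=f(y)-\ell_u(y)$. By (2.1), $u$ maximizes $\Psi$ over $\operatorname{conv}\mathcal B$.

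Likewise, $\hat u=\hat u(z)=(\hat w,\hat\beta)$ maximizes $\Psi$ over $P$. We call $\Delta=\Psi(\hat u)-\Psi(u)$ the *dual gap*. By Step 3, it does not increase during a cycle.

**Lemma 2.1 (Model gap and dual gap).** *Let $\|z-x^*\|\le3R$ and $\kappa(t)=8\rho\omega^2t^2/\bar\gamma^2$. At every iteration of the cycle,*
$$\|y-\hat x(z)\|^2\le2\Delta/\rho,\qquad \Delta\le\delta,\qquad \min\{\Delta,2\rho\omega^2\}\le\kappa(\delta).$$
*If $\delta\le\bar\gamma/2$, then $\Delta\le\kappa(\delta)$.*

*Proof.* Write $\hat x=\hat x(z)$. We have $\|z-x_0\|\le4R$, and nonexpansiveness gives $1+\|\hat x\|\le\omega$. Identity (2.1), based at $\hat u$, gives
$$\Delta=e+\frac{\|\hat w-w\|^2}{2\rho},\qquad e:=f(\hat x)-\ell_u(\hat x)\ge0.$$
Since $y-\hat x=(\hat w-w)/\rho$, the first claim follows. Also $\hat\beta-\beta=e-\langle\hat w-w,\hat x\rangle$, so $\|\hat u-u\|\le\omega\sqrt{2\rho\Delta}+\Delta$.

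Identity (2.1), based at $u$, gives $\Delta\le\ell_{\hat u}(y)-\ell_u(y)\le\delta$. The definition of $\bar\gamma$ then yields
$$\bar\gamma\Delta\le\delta\big(\omega\sqrt{2\rho\Delta}+\Delta\big).$$
If $\delta\le\bar\gamma/2$, this rearranges to $\Delta\le\kappa(\delta)$. Otherwise $\kappa(\delta)\ge2\rho\omega^2$. ∎

### 2.2. Iteration complexity of Algorithm 1

**Lemma 2.2.** *Let $\|z-x^*\|\le3R$. Let $\Delta^0$ be the smaller of $D^2/\rho$ and the dual gap at the first iteration. Then $\mathrm{Cycle}(z,t)$ stops within*
$$3+16\chi^2\Big(1+\log_+\frac{\Delta^0}{\kappa(t)}+\frac{\Delta^0}{2\rho\omega^2}\Big)\tag{2.2}$$
*iterations.*

*Proof.* Consider an iteration after the first, and let $y^-$ be the preceding trial point. The bundle contains a cut that is exact at $y^-$, and $\|y-y^-\|\le D/\rho$. Hence $\Delta\le\delta\le D\|y-y^-\|\le D^2/\rho$, and so $\Delta\le\Delta^0$.

Suppose this iteration is null, so that $\delta>t$. The convex hull of the next bundle contains $u+\alpha(v-u)$ with $\alpha=\rho\delta/D^2\le1$. By (2.1) and Lemma 2.1, the dual gap decreases by at least
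$$\frac{\rho\delta^2}{2D^2}=\frac{\kappa(\delta)}{16\chi^2}\ \ge\ \frac{\max\{\kappa(t),\min\{\Delta,2\rho\omega^2\}\}}{16\chi^2}.$$
The number of such null steps is therefore at most

- $16\chi^2\Delta^0/(2\rho\omega^2)$ while $\Delta>2\rho\omega^2$;
- $1+16\chi^2\log_+(\Delta^0/\kappa(t))$ while $\kappa(t)<\Delta\le2\rho\omega^2$;
- $16\chi^2$ while $\Delta\le\kappa(t)$.

Adding the first and last iterations gives (2.2). ∎

## 3. Accelerated Modified Proximal Bundle with Fixed Absolute Accuracy

> **Algorithm 2.** Input: $x_0$, a nonempty $\mathcal B\subseteq\mathcal V$, $L$, $R$, $\epsilon$, $\tau$.
>
> Set $T=\lceil9\sqrt{LR^2/\epsilon}\,\rceil$ and $s_0=x_0$. Set $\tau_j=\tau$ for $j<T$, and $\tau_T=\min\{\tau,\epsilon/2\}$.
>
> For $j=1,\dots,T$:
>
> 1. $z_j=x_{j-1}+\frac2{j+1}(s_{j-1}-x_{j-1})$.
> 2. $x_j=\mathrm{Cycle}(z_j,\tau_j)$, starting from the current bundle.
> 3. $s_j=s_{j-1}-\frac j8(z_j-x_j)$.
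>
> Return $x_T$.

**Theorem 3.1 (Main theorem).** *Let $0<\tau\le\tau_*:=\bar\gamma R/(3\omega T^{3/2})$. Algorithm 2 returns an $\epsilon$-optimal solution of (1.1) using $T$ gradients of $g$. Its total number of serious and null steps is*
$$\mathcal O\Big(\chi^2\Big[T\Big(1+\log\frac{\tau_*}\tau\Big)+\frac{D^2}{L^2R^2}\Big]\Big).$$
*For $\tau=\tau_*$, this is*
$$\mathcal O\Big(\chi^2\Big[\sqrt{\frac{LR^2}\epsilon}+1+\frac{D^2}{L^2R^2}\Big]\Big).$$

The width enters the algorithm only through $\tau$. Underestimating it by a factor $a$ costs a factor $1+\log a$.

### 3.1. Key ideas of the analysis

Acceleration tolerates a dual gap of
$$\eta:=\rho R^2/T^3$$
per cycle. By Lemma 2.1, a model gap of order $\sqrt\eta$ already certifies this. That is why $\tau_*$ has order $\epsilon^{3/4}$, and only the last cycle needs a model gap of $\epsilon/2$.

Bounding each cycle separately would still cost a factor $\log T$. We show instead that, in a weighted average, the inherited bundle starts cycle $j$ with a dual gap of order $\rho R^2/j^3$. The logarithms in (2.2) then sum to $\mathcal O(T)$.

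Below, $r_j=z_j-x_j$ and $\hat x_j=\hat x(z_j)$. The symbols $p_j$ and $\Psi_j$ refer to cycle $j$, and $u_j=(w_j,\beta_j)$ is its last aggregate cut. Thus
$$\nabla g(z_j)+w_j=\rho r_j.\tag{3.1}$$

### 3.2. Convergence of the serious steps

**Lemma 3.2.** *For $1\le j\le T$, cycle $j$ ends with dual gap at most $\eta$, and $z_j,x_j,s_j$ lie within $3R$ of $x^*$. Moreover,*
$$\sum_{j=1}^Tj^2\|r_j\|^2\le72R^2\qquad\text{and}\qquad h(x_T)\le h^*+\epsilon.$$

*Proof.* We prove the bound on the dual gap by induction, together with
$$\|s_j-x^*\|\le\tfrac32R,\qquad\|x_j-x^*\|\le\tfrac32R(1+j/T).\tag{3.2}$$
These inequalities hold for $j=0$.

Assume the claims up to $j-1$. As $z_j$ is a convex combination of $x_{j-1}$ and $s_{j-1}$, we have $\|z_j-x^*\|\le\frac32R(1+(j-1)/T)\le3R$. Cycle $j$ therefore ends, by Lemma 2.2. Since $\tau_j\le\tau_*\le\bar\gamma/2$, Lemma 2.1 bounds its last dual gap by $\kappa(\tau_*)=8\eta/9$. It also gives
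$$\|x_j-\hat x_j\|\le\sqrt{2\eta/\rho}\le 3R/(2T).$$
Together with $\|\hat x_j-x^*\|\le\|z_j-x^*\|$, this proves the second inequality in (3.2).

Now define
$$\lambda_j(x)=g(z_j)+\langle\nabla g(z_j),x-z_j\rangle+\ell_{u_j}(x).$$
This is an affine minorant of $h$ with gradient $\rho r_j$. Put
$$q_j=\min_x\big\{\lambda_j(x)+\tfrac\rho2\|x-z_j\|^2\big\}=\lambda_j(z_j)-\tfrac\rho2\|r_j\|^2.$$
Let $\hat q_j$ be the same minimum with $f$ in place of $\ell_{u_j}$. Then $\hat q_j-q_j$ is the last dual gap of cycle $j$. By smoothness,
$$h^*\le h(\hat x_j)\le\hat q_j\le q_j+\eta.$$

Let $A_j=j(j+1)/2$. Since $\lambda_j$ is affine,
$$A_j\lambda_j(z_j)=A_{j-1}\lambda_j(x_{j-1})+j\lambda_j(s_{j-1}).$$
The first term on the right vanishes for $j=1$. For $j\ge2$, Young's inequality gives
$$\lambda_j(x_{j-1})\le h(\hat x_{j-1})+\rho\|r_j\|\,\|x_{j-1}-\hat x_{j-1}\|\le\hat q_{j-1}+\tfrac\rho8\|r_j\|^2+4\eta.$$
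For the second term, the update of $s_j$ and the inequality $j^2\le2A_j$ give
$$\begin{aligned}j\lambda_j(s_{j-1})&\le jh^*+j\rho\langle r_j,s_{j-1}-x^*\rangle\\&\le jh^*+4\rho\big(\|s_{j-1}-x^*\|^2-\|s_j-x^*\|^2\big)+\tfrac\rho8A_j\|r_j\|^2.\end{aligned}$$

Set $\Phi_j=A_j(\hat q_j-h^*)+4\rho\|s_j-x^*\|^2$, with $\Phi_0=4\rho\|x_0-x^*\|^2$. Combining the estimates above,
$$\Phi_j+\tfrac\rho4A_j\|r_j\|^2\le\Phi_{j-1}+5A_j\eta.$$
Summing, and using $\sum_{i\le T}A_i\le T^3$, we obtain
$$\Phi_j+\frac\rho4\sum_{i\le j}A_i\|r_i\|^2\le9\rho R^2.\tag{3.3}$$
This proves the first inequality in (3.2) and completes the induction. It also gives the bound on $\sum j^2\|r_j\|^2$.

Finally, smoothness and $\tau_T\le\epsilon/2$ give $h(x_T)\le q_T+\epsilon/2\le\hat q_T+\epsilon/2$. By (3.3), $\hat q_T-h^*\le36LR^2/T^2\le\epsilon/2$. ∎

### 3.3. A link between consecutive cycles

For $j\ge2$, let $d_j=z_j-z_{j-1}$ and $\Gamma_j=\max_P\Psi_j-\Psi_j(u_{j-1})\ge0$. Active cuts are retained at serious steps, so $\Gamma_j$ bounds the first dual gap of cycle $j$.

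**Lemma 3.3.** *For $2\le j\le T$,*
$$\Gamma_j\le2\eta+\rho\langle r_j-r_{j-1},d_j\rangle+\tfrac\rho4\|r_j-r_{j-1}\|^2.$$

*Proof.* Lemma 3.2 gives
$$\Gamma_j\le\eta+\Psi_j(u_j)-\Psi_j(u_{j-1}),\qquad \Psi_{j-1}(u_j)-\Psi_{j-1}(u_{j-1})\le\eta.$$
Since $\Psi_j(u)-\Psi_{j-1}(u)=\langle w,p_j-p_{j-1}\rangle$, it follows that
$$\Gamma_j\le2\eta+\langle w_j-w_{j-1},p_j-p_{j-1}\rangle.$$
Write $a=r_j-r_{j-1}$ and $c=\nabla g(z_j)-\nabla g(z_{j-1})$. Cocoercivity gives $\langle c,d_j\rangle\ge2\|c\|^2/\rho$. By (3.1), the inner product above equals
$$\langle\rho a-c,\ d_j-c/\rho\rangle\le\rho\langle a,d_j\rangle-\langle a,c\rangle-\frac{\|c\|^2}\rho\le\rho\langle a,d_j\rangle+\frac\rho4\|a\|^2.\qquad∎$$

### 3.4. Bounding the inherited gaps

**Lemma 3.4.** $\ \sum_{j=2}^Tj^3\Gamma_j=\mathcal O(\rho R^2T)$.

*Proof.* Assume $T\ge2$. Lemma 3.2 gives
$$\|r_j\|=\mathcal O(R/j),\qquad\sum_{j\le T}j^3\|r_j\|^2=\mathcal O(R^2T).\tag{3.4}$$
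Hence the first and third terms in Lemma 3.3 contribute $\mathcal O(\rho R^2T)$.

For the second term, put $m_j=s_j-x_j$, so that $\|m_j\|\le6R$. The updates of Algorithm 2 give
$$d_j=-r_{j-1}+\frac{2m_{j-1}}{j+1},\qquad m_j=\frac{j-1}{j+1}m_{j-1}+\Big(1-\frac j8\Big)r_j.$$
Therefore $\|d_j\|=\mathcal O(R/j)$ and
$$d_{j+1}-d_j=r_{j-1}-\frac{5j}{4(j+2)}r_j-\frac{6m_{j-1}}{(j+1)(j+2)}.$$
It follows that
$$\|(j+1)^3d_{j+1}-j^3d_j\|=\mathcal O\big(j^3\|r_{j-1}\|+j^3\|r_j\|+jR\big).\tag{3.5}$$
Summation by parts gives
$$\sum_{j=2}^Tj^3\langle r_j-r_{j-1},d_j\rangle=T^3\langle r_T,d_T\rangle-8\langle r_1,d_2\rangle-\sum_{j=2}^{T-1}\big\langle r_j,(j+1)^3d_{j+1}-j^3d_j\big\rangle.$$
By (3.4) and (3.5), each of the three terms on the right is $\mathcal O(R^2T)$. ∎

### 3.5. Proof of the main theorem

Lemma 3.2 proves $\epsilon$-optimality and shows that Lemma 2.2 applies to every cycle. Each cycle uses one gradient. Put $B=D^2/(LR)^2$ and $\Lambda=1+\log(\tau_*/\tau)$, and note that $\kappa(\tau)=\frac89\eta\,(\tau/\tau_*)^2$.

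For a cycle $j\ge2$ with tolerance $\tau$, the parenthesis in (2.2) is
$$\mathcal O\Big(\Lambda+\log\frac Tj+\frac{j^3\Gamma_j}{\rho R^2}\Big).$$
Here we used $\log_+a\le a$ and $\omega\ge R$. By Lemma 3.4 and $\sum_{j\le T}\log(T/j)\le T$, these cycles take $\mathcal O(\chi^2T\Lambda)$ iterations in total.

For the remaining cycles we use $\Delta^0\le D^2/\rho$, which gives $\Delta^0/(2\rho\omega^2)\le B$. In the first cycle, if its tolerance is $\tau$, we have $\Delta^0/\kappa(\tau)\le BT^3(\tau_*/\tau)^2$. In the last cycle, if its tolerance is $\epsilon/2$, the inequalities $\bar\gamma\le D$ and $\omega\ge1$ give
$$\Delta^0/\kappa(\epsilon/2)\le\big(D^2/(L\epsilon)\big)^2\le(BT^2)^2.$$
Each of these two cycles therefore takes $\mathcal O(\chi^2(T+\Lambda+B))$ iterations. ∎

## 4. Complexity lower bounds

### 4.1. A lower bound for all deterministic methods

**Theorem 4.1.** *Let $M,N\ge1$ be integers. Consider any deterministic method that knows $g$ and accesses $f$ through the cut oracle. There is an instance of (1.1), with a valid oracle, such that $L=R=1$, $x_0=0$, $\bar\gamma\ge1$, $D=\mathcal O(\sqrt M)$, and every point $x$ produced with fewer than $N(M+1)$ oracle calls satisfies*
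$$h(x)-h^*\ge\frac1{48N^2}.$$

Consequently, for large $\chi_0$ and small $\epsilon$, the class with $L=R=1$ and $\chi,D\le\chi_0$ requires $\Omega(\chi_0^2\epsilon^{-1/2})$ calls. Theorem 3.1 matches this whenever $\epsilon\le\chi_0^{-4}$.

*Proof.* *Step 1: the instance.* Use coordinates $b_1,\dots,b_{N+1}$, $a_1,\dots,a_N$, and $z_{ij}$ for $i\le N$, $j\le M$. Define $\varphi=(\varphi_1,\dots,\varphi_N)$ by
$$\varphi_i(x)=\max\Big\{\max_j\Big|z_{ij}-\frac{b_i}{\sqrt M}\Big|,\ \ \frac1{2\sqrt M}\Big|\sum_j\frac{z_{ij}}{\sqrt M}-a_i-b_{i+1}\Big|\Big\}.$$
Let $\mathcal W$ be the set of vectors in the unit ball of $\mathbb R^N$ whose entries are nonnegative multiples of $1/(2N)$. With $c=(2N+1)^{-1/2}$, set
$$f(x)=208\sqrt M\max_{\lambda\in\mathcal W}\langle\lambda,\varphi(x)\rangle,\qquad g(x)=\tfrac12(b_1-c)^2+\tfrac12\|a\|^2.$$
Expanding the maxima writes $f$ as a maximum of finitely many linear functions. These are the cuts.

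Rounding $\varphi/\|\varphi\|$ down to a point of $\mathcal W$ shows that $f\ge104\sqrt M\|\varphi\|$. Also $\|\varphi(x)\|\le2\|x\|$, so $D=\mathcal O(\sqrt M)$. The point with $b_i=c$, $z_{ij}=c/\sqrt M$ and $a=0$ is a minimizer $x^*$ of norm $1$, with $h^*=0$ and $\nabla g(x^*)=0$.

*Step 2: the local width.* The triangle inequality gives
$$|b_i-a_i-b_{i+1}|\le3\sqrt M\varphi_i(x).\tag{4.1}$$
Let $S$ be the subspace $\{\varphi=0\}$. Resetting $z_{ij}$ to $b_i/\sqrt M$ and $a_i$ to $b_i-b_{i+1}$ maps $x$ into $S$. Hence $\operatorname{dist}(x,S)\le4\sqrt M\|\varphi(x)\|$, and $f\ge26\operatorname{dist}(\cdot,S)$.

So $P=\partial f(0)\times\{0\}$, where $\partial f(0)$ lies in $S^\perp$ and contains the ball of radius $26$ in $S^\perp$. For $\|z\|\le4$, the slope of $\hat u(z)$ has norm at most $5\|z-x^*\|\le25$. By Section 1.4.1, $\bar\gamma\ge1$.

*Step 3: points with $b_{N+1}=0$.* Telescoping (4.1) and applying Cauchy–Schwarz gives
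$$c\le\sqrt{2(N+1)g(x)}+\sqrt Nf(x).$$
One of the two terms is at least $c/2$. In either case, $h(x)\ge1/(48N^2)$.

*Step 4: the chain property.* Arrange the coordinates other than $b_1$ in $N(M+1)$ groups:
$$z_{11};\ \dots;\ z_{1M};\ (a_1,b_2);\ z_{21};\ \dots;\ (a_N,b_{N+1}).$$
Suppose $x$ vanishes on group $k$ and on all later groups. We claim that some cut active at $x$ involves no group after $k$.

Let group $k$ be $z_{ij}$ or $(a_i,b_{i+1})$. Then $\varphi_l(x)=0$ for $l>i$, so we may take $\lambda_l=0$ for those $l$. This settles the case $(a_i,b_{i+1})$.

In the case $z_{ij}$, the number $\mu=\max_l|z_{il}-b_i/\sqrt M|$ is attained at some $l\le j$, and $\mu\ge|b_i|/\sqrt M$. The second expression in $\varphi_i$ is at most $\frac12\max_l|z_{il}|\le\mu$. So $\varphi_i$ is attained by a term involving only $b_i$ and some $z_{il}$ with $l\le j$. This proves the claim.

*Step 5: a resisting oracle.* Work in $\mathbb R\oplus E_a\oplus E_0$, where $E_a$ and $E_0$ have sufficiently large dimension. Announce $g(x)=\frac12(b_1-c)^2+\frac12\|x_{E_a}\|^2$, where $b_1$ is the first coordinate.

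At the $k$th query, choose the coordinate directions of group $k$. Take them in $E_a$ for $a_i$ and in $E_0$ otherwise, as unit vectors orthogonal to all earlier directions and to the first $k$ queries. Return the cut from Step 4. All answers are consistent with the final embedding, and Steps 1–3 remain valid in it.

Treat the output as one more query. It is orthogonal to the direction of $b_{N+1}$, so Step 3 applies. ∎

### 4.2. A lower bound for MPB-FA

We return to the iteration (1.2), with arbitrary $\rho$.

**Theorem 4.2.** *Let $\epsilon>0$ be sufficiently small and $m=\lceil\log_2\epsilon^{-1}\rceil$. For every $\rho>0$ and every $\tau\in(0,\sqrt\epsilon]$, there are an instance of (1.1), a point $x_0$ and an initial bundle with*
$$L\le2,\qquad\|x_0\|\le2,\qquad\|x_0-x^*\|\le2,\qquad D=2,\qquad\gamma=\Omega(m^{-7}),$$
*such that neither $x_0$ nor any of the first $\lfloor1/(32\epsilon m^7)\rfloor$ trial points of MPB-FA is $\epsilon$-optimal. The function $f$ is positively homogeneous and $\sqrt2$-Lipschitz.*

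We prescribe a run in which every cycle is long, and then obtain $g$ by interpolation. Throughout, $m$ exceeds a large absolute constant.

**4.2.1. A pyramid over a cube.** All intercepts will be zero, so we identify cuts with their slopes. Let
$$\mathcal V=\{0\}\cup\{(\sigma/\sqrt q,\,1):\sigma\in\{\pm1\}^q\}\subset\mathbb R^{q+1}.$$
Then $D=2$.

For a face of the cube given by $\sigma_i=\bar\sigma_i$, $i\in J$, put $\psi(v)=\sum_{i\in J}(v_{q+1}-\sqrt q\,\bar\sigma_iv_i)$. Every nonempty proper face of the pyramid is the zero set in $P$ of one of the functions $v_{q+1}$, $\psi$, or $\psi+1-v_{q+1}$. That function is at least $1$ at all other vertices, and its gradient has norm at most $2q$. Hence $\gamma\ge1/(2q)$.

**Lemma 4.3.** *There is $q=\mathcal O(m^7)$ with the following property. Let $N<2^m$. For $0\le k<N$, let $c_k\in\{3,24\}$ and let $I_k\subseteq\{0,\dots,k\}$ have at most $m+1$ elements. Then there are $v_0,\dots,v_N\in\mathcal V$ and points $y_0,\dots,y_{N-1}$ of norm at most $50$ such that:*

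1. *$\langle v_i,y_k\rangle=0$ for $i\in I_k$, and $-m^{-3}\le\langle v_i,y_k\rangle\le0$ for all $i\le k$;*
2. *$\langle v_i,y_k\rangle\ge\frac1{2m}-m^{-3}$ for $i>k$;*
3. *$v_{k+1}$ is the only cut attaining $f(y_k)$, and $c_k\le f(y_k)\le c_k+1$.*

The proof is in Appendix A.

**4.2.2. Long cycles.** We now add coordinates on which $f$ does not depend. This changes neither $D$ nor $\gamma$.

**Lemma 4.4.** *Let $\rho\le m^{-7}/2$, and let $K$ be the largest power of two not exceeding $m^{-7}/\rho$. Let $T\ge1$ be an integer with $TK<2^m$, and let $\lambda\in(0,1]$. There are a convex $1$-smooth $g$ minimized at $0$, an initial bundle, and a point $x_0$ with $\|x_0\|^2\le\lambda^2T/\rho$, such that the first $T$ cycles of MPB-FA with tolerance $4\lambda$ have $K$ iterations each. At their null steps, $f(y)=\delta\ge24\lambda$.*

*Proof.* *Step 1: the data.* For $t\ge1$, let $\operatorname{low}(t)$ be the largest power of two dividing $t$. Define $A(0)=\emptyset$ and $A(t)=\{t\}\cup A(t-\operatorname{low}(t))$. Then $\sum_{i\in A(t)}\operatorname{low}(i)=t$.

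Write $k=pK+t$ with $0\le p<T$ and $0\le t<K$. Apply Lemma 4.3 with $N=TK$ and
$$I_k=\{pK\}\cup(pK+A(t)),\qquad c_k=\begin{cases}3,&t=K-1,\\24,&t<K-1.\end{cases}$$

Set $\mu=m^3\rho$, so that $K\mu\le m^{-4}$. Define $S>0$ by $\rho S^2=1/(16m^3)$. Let $e_0,\dots,e_{T+1}$ be the standard basis of $\mathbb R^{T+2}$. Define $\xi_{T+1}=0$ and $\xi_{p+1}-\xi_p=S(e_p+e_{p+1})$ for $0\le p\le T$. Then $\|\xi_0\|^2=(4T+2)S^2\le T/\rho$, and
$$\langle\xi_{p+1}-\xi_p,\ \xi_{p'+1}-\xi_{p+1}\rangle\ \begin{cases}=S^2,&p'>p,\\ \ge-3S^2,&p'<p.\end{cases}\tag{4.2}$$

With $y_{-1}=0$, define the centers $X_p=(y_{pK-1},\xi_p)$ and the trial points $Y_k=(y_k,\xi_{p+1})$. Put
$$w_k=m^{-2}v_{pK}+\mu\sum_{i\in A(t)}\operatorname{low}(i)\,v_{pK+i},$$
$$G_k=-(w_k,0)-\rho(Y_k-X_p),\qquad g_k=\frac\mu{4m^2}\sum_{i=1}^t\operatorname{low}(i).$$
Add one further triple, $Y_*=0$, $G_*=0$, $g_*=-1/(32m^3)$. We verify (1.4) for these data.

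We have $0\le g_k\le m^{-4}$ and $\|G_k\|=\mathcal O(m^{-2})$. Since $\langle w_k,y_k\rangle=0$, for $l=p'K+t'$ we get
$$Q(k,l)=g_l-g_k+\langle w_k,y_l\rangle+\rho\langle\xi_{p+1}-\xi_p,\xi_{p'+1}-\xi_{p+1}\rangle\pm\mathcal O(\rho).\tag{4.3}$$
This also holds for $l=*$, with $y_*=0$ and $p'=T$.

*Step 2: different cycles.* If $p'>p$, Lemma 4.3(1) gives $\langle w_k,y_l\rangle\ge-2m^{-5}$. If $p'<p$, Lemma 4.3(2) gives $\langle w_k,y_l\rangle\ge1/(4m^3)$. In both cases, (4.2) and (4.3) yield
$$Q(k,l)\ge\frac1{16m^3}-\mathcal O(m^{-4}).$$
In the same way, $Q(k,*)\ge1/(32m^3)-\mathcal O(m^{-4})$, while $Q(*,k)=g_k-g_*\ge1/(32m^3)$. The right side of (1.4) is $\mathcal O(m^{-4})$, so (1.4) holds for all these pairs.

*Step 3: the same cycle.* Let $k=pK+t$ and $l=pK+t'$ with $t<t'$. Let $b$ be the place value of the highest binary digit in which $t$ and $t'$ differ. The binary expansions show that:

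- the sum of $\operatorname{low}$ over $A(t)\setminus A(t')$ is less than $b$;
- the elements of $A(t')\setminus A(t)$ exceed $t$, and the sum of $\operatorname{low}$ over them lies in $[b,2b)$;
- $b\le\sum_{t<i\le t'}\operatorname{low}(i)\le\sum_{i=1}^{2b-1}\operatorname{low}(i)\le mb$.

Indices in $I_k\cap I_l$ contribute nothing to $\langle w_k,y_l\rangle$ or $\langle w_l,y_k\rangle$. Since $\rho=\mu m^{-3}$, equation (4.3) gives
$$Q(k,l)\ge\mu b\Big(\frac1{4m^2}-\mathcal O(m^{-3})\Big),\qquad Q(l,k)\ge\mu b\Big(\frac1{2m}-\frac1{4m}-\mathcal O(m^{-3})\Big).$$
On the other hand, $\|G_k-G_l\|^2=\mathcal O(\mu^2b^2)=\mathcal O(\mu b\,m^{-4})$. So (1.4) holds here too, and a convex $1$-smooth interpolant $\tilde g$ exists.

*Step 4: the run.* Take $g(x)=\lambda^2\tilde g(x/\lambda)$, $x_0=\lambda X_0$ and $\mathcal B=\{0,v_0\}$. Suppose iteration $k$ has center $\lambda X_p$ and bundle $\{0,v_0,\dots,v_k\}$.

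At $\lambda Y_k$ the model equals zero. This value is attained by the cut $0$ and by the cuts $v_i$ with $i\in I_k$. The vector $\lambda w_k$ is a convex combination of these cuts. By the definition of $G_k$, the point $\lambda Y_k$ therefore satisfies the optimality condition of (1.2).

The oracle must return $v_{k+1}$, and $\delta=\lambda f(y_k)$. This is at most $4\lambda$ if $t=K-1$, and at least $24\lambda$ otherwise. Since $X_{p+1}=Y_{pK+K-1}$, induction completes the proof. ∎

**4.2.3. Proof of Theorem 4.2.** Append one more coordinate $t$, started at $1$. Add to $g$ the function equal to $t^2/2$ for $|t|\le4\epsilon$ and to $4\epsilon|t|-8\epsilon^2$ otherwise. The problem is separable, so the other coordinates and the model gaps are unaffected.

Every trial value of $t$ is within $4\epsilon/\rho$ of its center. Hence $t\ge1/2$ at $x_0$ and throughout the first $\lfloor\rho/(8\epsilon)\rfloor$ cycles. No point with $t\ge1/2$ is $\epsilon$-optimal. We choose the other coordinates according to $\rho$.

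*Case 1: $\rho>m^{-7}/2$.* Let $g$ be independent of the other coordinates, and start them at $0$. The first $\lfloor\rho/(8\epsilon)\rfloor$ cycles already contain enough iterations.

*Case 2: $8\epsilon\le\rho\le m^{-7}/2$.* Apply Lemma 4.4 with $T=\lfloor\rho/(8\epsilon)\rfloor$ and $\lambda=\tau/4$. Then
$$\frac1{32\epsilon m^7}\le TK\le\frac1{8\epsilon m^7}<2^m.$$
Moreover, $x^*=0$ and $\|x_0\|^2\le1+\lambda^2T/\rho\le2$.

*Case 3: $\rho<8\epsilon$.* Apply Lemma 4.4 with proximal parameter $8\epsilon$, $T=1$ and $\lambda=\sqrt\epsilon/4$. Its starting point has norm at most $1$. On its coordinates, add $\frac{8\epsilon-\rho}2\|x-x_0\|^2$ to $g$. Then $L\le2$, and the subproblems of the first cycle with parameter $\rho$ are those of the lemma.

The first $K-1\ge1/(32\epsilon m^7)$ iterations have $f(y)=\delta\ge6\sqrt\epsilon>\tau$, so they are null. The added term is nonnegative, raises the optimal value by at most $4\epsilon$, and does not move the minimizer farther from $x_0$. Each of these trial points therefore has error at least $6\sqrt\epsilon-4\epsilon>\epsilon$. ∎

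## 5. Discussion and conclusions

### 5.1. The $8/9$ rate

The proof of the main theorem of [1] ends with an explicit estimate that is polynomial in $1/\gamma$ and the problem data. Take the instance of Case 2 with $\rho=\epsilon^{1/9}$ and $\tau=\epsilon/2$. There the estimate is at most $\epsilon^{-8/9}$ times a power of $\log\epsilon^{-1}$, which contradicts Theorem 4.2. The same holds for the logarithmically adjusted $\rho$ used in [1].

One step that fails is in the geometric lemma of [1]. It asserts that the normalized Frank–Wolfe gap is at least $\gamma$ whenever the Frank–Wolfe vertex is new. In our instance, every iteration of the first $T$ cycles returns a new vertex, yet the gap is of order $\epsilon$.

The $8/9$ rate remains true if its constant may depend on $|\mathcal V|$, by the counting argument in Section 1.1. With polynomial constants, the exponent $1$ in the first analysis of [1] cannot be lowered.

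### 5.2. Best known convergence rates

Compared with the accelerated rate of Section 1.2, Theorem 3.1 removes the logarithm and replaces $\gamma$ by $\bar\gamma$. Theorem 4.1 shows that its leading term is optimal.

This optimality concerns $\bar\gamma$, and we do not claim it for $\gamma$. Indeed, $\dim P\le2D^2/\gamma^2$ [20]. For full-dimensional $P$, volumetric cutting-plane methods [21] therefore have bounds polynomial in $D/\gamma$ and $\log\epsilon^{-1}$. The local width does not restrict the dimension, and Theorem 4.1 applies to those methods too.

### Conclusions

With momentum and a tolerance of order $\epsilon^{3/4}$, a bundle method that retains active cuts needs on average $\mathcal O(\chi^2)$ null steps per serious step as $\epsilon\to0$. This gives the optimal rate $\chi^2\epsilon^{-1/2}$, whereas MPB-FA can need nearly $\epsilon^{-1}$ iterations. We leave open whether the optimal bound can be attained without any estimate of $\bar\gamma$.

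## Appendix A. Technical proofs

### A.1. Proof of Lemma 4.3

The construction combines the standard dyadic decomposition of the relation $i>k$ with random sampling.

Draw $d$ uniformly from $\{0,\dots,m-1\}$, and draw independent uniform signs $b(0),b(1),\dots$. Put $s_i=b(\lfloor i/2^d\rfloor)$. Put $\alpha_k=b(\lfloor k/2^d\rfloor+1)$ if $\lfloor k/2^d\rfloor$ is even, and $\alpha_k=0$ otherwise. Conditionally on these variables, let the $\sigma_i$ be independent signs with means $s_i/2$. Set $\nu_i=\frac43(\sigma_i-s_i/2)$.

If $i>k$, exactly one value of $d$ makes $\lfloor k/2^d\rfloor$ even and $\lfloor i/2^d\rfloor=\lfloor k/2^d\rfloor+1$. If $i\le k$, none does. Hence
$$\mathbb E\,\sigma_i\alpha_k=\frac{\mathbf 1_{i>k}}{2m},\qquad\mathbb E\,\sigma_i\nu_j=\mathbf 1_{i=j},\qquad\sigma_i\nu_i\ge\tfrac23,\qquad|\nu_i|\le2.$$

Take $q$ independent copies of the whole experiment, and regard $\sigma_i,\alpha_k,\nu_i$ as vectors in $\mathbb R^q$. Write $[a,a']=\langle a,a'\rangle/q$ and $\theta=m^{-3}$. There are at most $2\cdot4^m$ products $[\sigma_i,\alpha_k]$ and $[\sigma_i,\nu_j]$. By Hoeffding's inequality and a union bound, some $q=\mathcal O(m/\theta^2)=\mathcal O(m^7)$ admits an outcome in which all of them are within $\theta/52$ of their means. Fix such an outcome.

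For each $k$, set
$$\zeta_k=\alpha_k+c_k\nu_{k+1}+\sum_{j\in I_k}t_j\nu_j,$$
where the $t_j$ solve $[\sigma_i,\zeta_k]=\theta/2$ for $i\in I_k$. The matrix of this system is within $(m+1)\theta/52\le1/2$ of the identity in the $\ell_\infty$ operator norm. Its right side has entries of size at most $\theta/2+25\theta/52\le\theta$. So a solution exists with $|t_j|\le2\theta$, and $\sum_j|t_j|\le1/4$.

Define $v_i=(\sigma_i/\sqrt q,1)$ and $y_k=(\zeta_k/\sqrt q,-\theta/2)$. Then $\|y_k\|\le50$, and $\langle v_i,y_k\rangle=0$ for $i\in I_k$. For $i\notin I_k$, the sampling errors in $[\sigma_i,\zeta_k]$ total at most $26\theta/52=\theta/2$. Thus
$$-\theta\le\langle v_i,y_k\rangle-\frac{\mathbf 1_{i>k}}{2m}-c_k\mathbf 1_{i=k+1}\le0.$$
This proves claims 1 and 2, and shows that $\langle v_{k+1},y_k\rangle\in[c_k,c_k+1]$.

Finally, in every coordinate, the product of $\sigma_{k+1}$ and $\zeta_k$ is at least $-1+3\cdot\frac23-\frac12>0$. So $\sigma_{k+1}$ is the sign vector of $\zeta_k$, and $v_{k+1}$ is the unique maximizer of $\langle\cdot,y_k\rangle$ over $\mathcal V$. This proves claim 3. ∎
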